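\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[Algorithm,ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{mydefinition}{\bf Definition}
\newtheorem{myexample}{\bf Example}
\newcommand*{\QEDB}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newcommand{\step}[2]{\begin{center}\fbox{\begin{minipage}{0.95\columnwidth}{\bf #1}: #2\end{minipage}}\end{center}}

\begin{document}

\title{The Price of Driver Fairness under Vehicle Feasibilities: Polylogarithmic for Additive Profits on Long Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Driver Fairness under Vehicle Feasibilities}
\institute{}

\maketitle

\begin{abstract}
We ask how much longer customers must wait if drivers are treated fairly and not every vehicle can service every request. Fairness means FEF1: no driver envies the requests of another that they could service, up to one request. Let there be $n$ drivers with additive integer profits of at most $W$ per request, and metric travel times of at most $D$. We give a polynomial-time algorithm that turns any feasible complete routing plan into a feasible complete FEF1 plan, in which each waiting time $t$ becomes at most $O(\log^2 n)\cdot t+O(n^{10}\log^2 W)\cdot D$. The second term is large but independent of the number of requests, so the bound concerns long routes. A factor of $\Omega(\log n)$ is necessary however long the routes are. If all vehicles are feasible for all requests, then an additive delay of $O(n^{11}\log^2 W)\cdot D$ is enough. With feasibilities and sub-additive profits, a factor of $\Omega(n)$ is necessary.
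\end{abstract}

\section{Introduction}\label{sec:intro}

A solution of a Vehicle Routing Problem (VRP) \cite{dantzig1959} decides two things: which driver services which request, and in what order. The first decision determines what the drivers earn. The two together determine how long the customers wait.

Aleksandrov \cite{aleksandrov2022} proposed a fair division model for the first decision. In it, drivers have profits for requests, and each vehicle is feasible for some requests only. He proved that all serviceable requests can always be assigned to feasible vehicles so that the drivers are envy-free up to one feasible request (FEF1). His algorithms do not look at travel times, and he left for future work the effect of fairness on delays and on the quality of the routes. A dispatcher needs to know this effect before adopting FEF1.

Some additive loss is to be expected, because a driver may have to cross the city to reach profitable customers. Such a loss fades when the routes are long. Feasibilities cause a loss that does not fade, as Example~\ref{exp:one} shows.

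\begin{myexample}\label{exp:one}
{\bf (Detours for fairness)} Take a depot and two districts with $T$ sites each, where $T$ is even. Any two of these places are at distance $1$. Each site in the first district orders a parcel and a chilled delivery, and each site in the second orders a heavy delivery. Only vehicle $v_1$ can carry chilled goods, only vehicle $v_2$ can carry heavy goods, and both can carry parcels. A parcel pays $1$, and the other deliveries pay nothing. Sending each vehicle to one district services everyone by time $T$. FEF1 requires driver $2$ to deliver at least $(T-1)/2$ parcels as well, so someone waits for at least $(3T-1)/2$. If both vehicles could carry everything, then the drivers could exchange districts halfway and still finish at time $T$.\QEDB
\end{myexample}

With $n$ drivers, each of them might have to follow every other along their route. Waiting times would then grow by a factor of order $n$. We show that this does happen with general monotone profits. With additive profits and long routes, we show that the factor is polylogarithmic in $n$, for all feasibilities.

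\section{Profits, feasibilities, and waiting times}\label{sec:pf}

There are $n\geq 2$ drivers, one per vehicle, and a finite set $R$ of visit requests. We let $V(r)$ denote the set of drivers whose vehicles are {\em feasible} for request $r$, and we discard requests with $V(r)=\emptyset$. We speak of {\em unit} feasibilities if each $V(r)$ contains all drivers. Driver $i$ has a monotone profit function $p_i$ with $p_i(\emptyset)=0$. Unless we say otherwise, profits are {\em additive} and each $p_i(r)$ is an integer in $[0,W]$, where $W\geq 2$.

An assignment $(R_1,\ldots,R_n)$ of disjoint bundles is {\em feasible} if $i\in V(r)$ for all $r\in R_i$, and {\em complete} if it covers $R$. We write $F_{ik}=\lbrace r\in R_k\mid i\in V(r)\rbrace$.

\begin{mydefinition}[\cite{aleksandrov2022}]
A feasible assignment is {\em FEF1} if, whenever $F_{ik}\neq\emptyset$, some $r\in F_{ik}$ has $p_i(R_i)\geq p_i(F_{ik}\setminus\lbrace r\rbrace)$. It is {\em FEQ1} if, whenever $F_{ik}\neq\emptyset$, some $r\in F_{ik}$ has $p_i(R_i)\geq p_k(F_{ik}\setminus\lbrace r\rbrace)$.
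\end{mydefinition}

Neither notion uses the profit of a driver for an infeasible request. Hence, we set $p_i(r)=0$ for $i\notin V(r)$. With additive profits, FEF1 then says that $p_i(R_k)-p_i(R_i)$ is at most $0$ or at most $p_i(r)$ for some $r\in R_k$.

Each driver has a depot and each request has a site. Several of these may coincide. Travel times between them form a metric of diameter $D>0$. A {\em plan} is a feasible complete assignment together with an order on each bundle, which we call a {\em route}. Vehicles leave their depots at time $0$. The {\em waiting time} $t(r)$ is the time at which $r$ is reached.

We compare a given plan, with waiting times $t$, against a fair plan, with waiting times $t'$. We seek guarantees of the form
\begin{equation}\label{eq:price}
t'(r)\leq\alpha\cdot t(r)+\beta\cdot D\qquad\mbox{for each }r\in R,
\end{equation}
where $\beta$ may depend on $n$ and on the greatest marginal profit of a request, but not on the number of requests. The infimum of the achievable $\alpha$ is the {\em asymptotic price} of fairness. Since the given plan is arbitrary, (\ref{eq:price}) also bounds the longest route and the average waiting time in terms of their optimal values.

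A {\em fractional assignment} of a set of requests gives shares $x_{kr}\geq 0$ to the drivers $k\in V(r)$, with $\sum_k x_{kr}=1$ for each $r$ in the set. It is thus feasible and complete by definition. The {\em envy} of $i$ for $k$ is
\[
e_{ik}(x)=\textstyle\sum_r p_i(r)\cdot(x_{kr}-x_{ir}),
\]
and $x$ is {\em envy-free} if all envies are at most $0$. Finally, $H_n=1+\frac12+\ldots+\frac1n$.

\section{Contributions}\label{sec:cont}

Our main result is a polynomial-time algorithm that, for additive integer profits and arbitrary feasibilities, returns an FEF1 plan satisfying (\ref{eq:price}) with $\alpha=O(\log^2 n)$ and $\beta=O(n^{10}\log^2 W)$: Theorem~\ref{thm:main}. Table~\ref{tab:results} places it among our other results.

Section~\ref{sec:rel} discusses earlier work. In Section~\ref{sec:lower}, we prove that the asymptotic price of FEF1 is $\Omega(\log n)$ with additive profits: Theorem~\ref{thm:log}. It is linear with sub-additive profits, and so is that of FEQ1 with additive profits: Theorem~\ref{thm:linear}. In Section~\ref{sec:upper}, we build the algorithm from three parts. First, there is an envy-free fractional assignment in which the largest shares that a driver takes from the $n$ given routes sum to at most $H_n$: Theorem~\ref{thm:frac}. Second, small shares of many short pieces of routes can be traded for large shares of a few, without creating envy: Theorem~\ref{thm:stretch}. Third, we can set aside a number of requests polynomial in $n$ and $\log W$, with which all rounding errors can later be repaired to exact FEF1: Theorem~\ref{thm:absorb}. The last part involves no routing. It also shows that, with unit feasibilities and additive integer profits, the asymptotic price is $1$: Theorem~\ref{thm:unit}.

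Our bounds have two limits. A factor of $\log n$ separates Theorems~\ref{thm:log} and~\ref{thm:main}. Also, $\beta$ is so large that Theorem~\ref{thm:main} says nothing new about short routes.

\begin{table}[t]
\centering
\caption{The asymptotic price of fairness for waiting times. The bound $2n$ holds for every assignment (Section~\ref{sec:lower}). The logarithmic lower bound is stated for $n$ a power of two.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lllll}
\toprule
Notion & Feasibilities & Profits & Lower bound & Upper bound\\
\midrule
FEF1 & unit & additive & $1$ & $1$ (Thm.~\ref{thm:unit})\\
FEF1 & arbitrary & additive & $\frac13\log_2 n$ (Thm.~\ref{thm:log}) & $O(\log^2 n)$ (Thm.~\ref{thm:main})\\
FEF1 & arbitrary & sub-additive & $\frac12(n-1)$ (Thm.~\ref{thm:linear}) & $2n$\\
FEQ1 & arbitrary & additive & $\frac12(n-1)$ (Thm.~\ref{thm:linear}) & $2n$\\
\bottomrule
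\end{tabular}
\end{table}

\section{Some related work}\label{sec:rel}

FEF1 extends envy-freeness up to one good (EF1) \cite{lipton2004,caragiannis2019}. Deligkas et al.\ \cite{deligkas2024} studied it under the name of EF1 orientations, Dror, Feldman, and Segal-Halevi \cite{dror2023} under matroid constraints, and Biburger, Megow, and Shahkarami \cite{biburger2026} considered eligibility constraints online. These works have no travel times. With unit feasibilities, Igarashi \cite{igarashi2023} obtained EF1 with contiguous bundles on a line. Applied to the concatenated routes, this controls the total travel time but not any single route. Cookson et al.\ \cite{cookson2026} balanced the bundle sizes (i.e.\ not the route lengths) for a prime-power number of agents.

The closest price of fairness is that of Cohen et al.\ \cite{cohen2012}. For scheduling on $n$ unrelated machines, they showed that envy-freeness costs a factor between $\Omega(\log n/\log\log n)$ and $O(\log n)$ in makespan. Feldman et al.\ \cite{feldman2025} obtained $3/2$ for proportionality. Both use payments, and both measure envy in the processing times themselves. We have no payments, and our profits are unrelated to the travel times. Borst, Shahkarami, and Vaish \cite{borst2026} studied the efficiency lost to EF1 in interval scheduling, where requests may be rejected. Van Rossum, Chen, and Lodi \cite{rossum2026} gave exact methods for equalising route lengths. We know of no earlier bound on waiting times under FEF1 with feasibilities.

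We borrow several tools. Rounding at a vertex of a polytope is classical \cite{beck1981,lenstra1990}, and it has been used for approximate envy-freeness \cite{cembrano2025}. Reserving a small structure that later repairs all errors is the absorbing method of R\"odl, Ruci\'nski, and Szemer\'edi \cite{rodl2006}. Inside our absorber, we use round robin \cite{caragiannis2019}, the iterated matchings of Brustle et al.\ \cite{brustle2020}, the path potentials of Halpern and Shah \cite{halpern2019}, and the fact that different preferences permit strict envy-freeness \cite{barbanel1996}. The proof of Lemma~\ref{lem:harm} resembles the analysis of online load balancing by Azar, Naor, and Rom \cite{azar1995}. The fractional step in Theorem~\ref{thm:unit} follows Hosseini, Igarashi, and Searns \cite{hosseini2020}.

\section{Fair plans with long waiting times}\label{sec:lower}

We start with a simple upper bound for comparison. Cut time into {\em slots} $[\tau D,(\tau+1)D)$, for $\tau=0,1,\ldots$. A {\em stretch} consists of the requests that one driver, its {\em owner}, services in one slot of the given plan. From any position, a vehicle can service any part of a stretch within time $2D$: it needs at most $D$ to reach the first of these requests and, by the triangle inequality, at most $D$ for the rest. There are $n$ stretches per slot. Hence, {\em every} feasible complete assignment can be routed slot by slot so that $t'(r)\leq 2n\cdot(t(r)+D)$. Feasible complete FEF1 and FEQ1 assignments exist for all monotone profits \cite{aleksandrov2022}, so both prices are at most $2n$.

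In the settings below, there is one depot, and any two distinct places are at distance $1$. Thus, $D=1$, and a driver who visits $q$ sites makes some customer wait for at least $q$. The parameter $T$ is an arbitrary positive integer.

\begin{mytheorem}\label{thm:log}
Let $n=2^d$. There is a setting with additive integer profits of at most $n$, where some plan has all waiting times at most $T$, but each FEF1 plan has a waiting time of at least $(d\cdot T-n)/3$.
\end{mytheorem}

\begin{proof}
We name the drivers by the binary strings of length $d$. Each driver $h$ owns $T$ sites, and each of these sites has one request of each {\em level} $\ell\in\lbrace 1,\ldots,d\rbrace$. The request of level $\ell$ is feasible for $h$, with profit $0$, and for the drivers whose names first differ from $h$ in position $\ell$, with profit $2^{d-\ell}$. It is feasible for nobody else. If all drivers service their own sites, then all waiting times are at most $T$.

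Pick an FEF1 plan. We let $a_{i\ell}$ denote the number of requests of level $\ell$ that driver $i$ services at the sites of others, and $A_\ell=\sum_i a_{i\ell}$. We let $b_{i\ell}$ denote the number of those that $i$ services at their own sites. Thus, $\sum_i b_{i\ell}=nT-A_\ell$.

Fix $\ell$. Pick driver $i$, and obtain $k$ by flipping position $\ell$ of $i$. These two drivers have equal profits for each request of level below $\ell$. We let $u_i$ and $u_k$ denote the profits that they earn from such requests. Then $p_i(R_k)\geq u_k+2^{d-\ell}b_{k\ell}$, so FEF1 gives
\[
u_i+\textstyle\sum_{j\geq\ell}2^{d-j}a_{ij}+2^{d-1}\geq u_k+2^{d-\ell}b_{k\ell}.
\]
We sum over $i$. The terms $u_i$ and $u_k$ cancel, because flipping is a bijection. After dividing by $2^{d-\ell}$, we derive
\[
2A_\ell+\textstyle\sum_{j>\ell}2^{\ell-j}A_j\geq nT-n\cdot 2^{\ell-1}.
\]
Summing over $\ell$ gives $3\sum_\ell A_\ell\geq dnT-n^2$. At a site of another driver, each driver is feasible for exactly one request. Hence, the drivers make at least $\sum_\ell A_\ell$ site visits in total, and one of them makes at least $(dT-n)/3$. \QEDB
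\end{proof}

Adding drivers who are feasible for nothing extends the bound $\Omega(\log n)$ to all $n$. We next show that additivity, the choice of FEF1, and the choice of waiting times as the objective are each needed for a sub-linear bound.

\begin{mytheorem}\label{thm:linear}
For each of the following statements, there is a setting in which it holds and some plan has all waiting times at most $T$.
\begin{enumerate}
\item Profits are monotone and sub-additive with marginal profits in $\lbrace 0,1\rbrace$, and each FEF1 plan has a waiting time of at least $(n-1)(T-3)/2$.
\item Profits are additive integers of at most $n$, and each FEQ1 plan has a waiting time of at least $(n-1)(T-1)/2$.
\item Profits are additive and binary, some plan has total travel time $T$, and each FEF1 plan has total travel time at least $(n-1)(T-1)/2$.
\end{enumerate}
\end{mytheorem}

\begin{proof}
For the first two statements, each driver $h<n$ has a set $S_h$ of $T$ requests that are feasible for $h$ and $n$ only. All requests are at distinct sites. Giving $S_h$ to $h$ services everyone by time $T$. We let $a_h$ denote the number of requests of $S_h$ that driver $n$ services.

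For the first statement, each $h<n$ earns $1$ per feasible request, and $p_n(S)=\max_h|S\cap S_h|$. FEF1 for driver $h$ gives $T-a_h\geq a_h-1$, so $\max_h a_h\leq(T+1)/2$. FEF1 for driver $n$ then gives $(T+1)/2\geq T-a_h-1$ for each $h$. Hence, $\sum_h a_h\geq(n-1)(T-3)/2$.

For the second, each $h<n$ earns $n$ per feasible request, and driver $n$ earns $1$. With $a=\sum_h a_h$, FEQ1 gives $a\geq n(T-a_h-1)$ for each $h<n$. Summing, we derive $(2n-1)a\geq n(n-1)(T-1)$, so $a\geq(n-1)(T-1)/2$.

For the third, take $T$ sites. For each $h<n$, each site has one request that is feasible for $h$ and $n$ only, and pays $1$ to either. Driver $n$ alone services all requests in time $T$. Under FEF1, each $h<n$ visits at least $(T-1)/2$ sites. \QEDB
\end{proof}

\section{Fair plans with short waiting times}\label{sec:upper}

We turn to the upper bounds. Throughout this section, profits are additive integers in $[0,W]$.

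\subsection{Envy-free fractional assignments}

Splitting each request equally among its feasible drivers is envy-free. However, in the first setting of Theorem~\ref{thm:linear}, this split sends driver $n$ along half of every route. We obtain a better split from the hitting probabilities of a Markov chain on the drivers. The following lemma bounds how much of them can pile up on one driver.

\begin{mylemma}\label{lem:harm}
Let $P$ be a stochastic $n\times n$ matrix with $P(i,k)>0$ for $i\neq k$. For each driver $h$, let $y^h\in\mathbb{R}^n_{\geq 0}$ satisfy $\sum_i y^h(i)\leq 1$, and $y^h(i)\leq\sum_k P(i,k)\,y^h(k)$ for each $i\neq h$. Then $\sum_h y^h(i)\leq H_n$ for each $i$.
\end{mylemma}

\begin{proof}
We let $Y=\sum_h y^h$ and rename the drivers so that $Y(1)\geq\ldots\geq Y(n)$. We let $\mu_c$ denote the average of $Y(1),\ldots,Y(c)$. We note that $\mu_n\leq 1$.

Pick $c<n$, and let $G=\sum_{h>c}y^h$. For each $i\leq c$, we have $G(i)\leq\sum_k P(i,k)G(k)$. If $G$ attains its maximum at such an $i$, then it attains it at every driver, because $P(i,k)>0$ for $k\neq i$. In either case, the maximum is attained at some $k>c$, so it is at most $Y(c+1)$. The vectors $y^1,\ldots,y^c$ have total mass at most $c$. Therefore,
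\[
c\cdot\mu_c\leq c+\textstyle\sum_{i\leq c}G(i)\leq c+c\cdot Y(c+1).
\]
It follows that $(c+1)\mu_{c+1}=c\,\mu_c+Y(c+1)\geq(c+1)\mu_c-1$. That is, $\mu_c\leq\mu_{c+1}+\frac{1}{c+1}$. Hence, $Y(1)=\mu_1\leq H_n$. \QEDB
\end{proof}

\begin{mytheorem}\label{thm:frac}
Let $(S_1,\ldots,S_n)$ be a feasible assignment. In polynomial time, we can compute an envy-free fractional assignment $x$ of $\bigcup_h S_h$ such that
\begin{enumerate}
\item[(a)] $x_{hr}\geq 1/n$ for each driver $h$ and each $r\in S_h$, and
\item[(b)] $\sum_h\max_{r\in S_h}x_{kr}\leq H_n$ for each driver $k$, where an empty maximum is $0$.
\end{enumerate}
\end{mytheorem}

\begin{proof}
The fractional assignments that satisfy (a) and (b) form a compact convex set $K$. With one extra variable per maximum, finding an envy-free member of $K$ is a linear program of polynomial size. It remains to prove that there is one.

By the minimax theorem, it suffices to find, for all weights $\lambda_{ik}\geq 0$ ($i\neq k$), some $x\in K$ with $\sum_{i\neq k}\lambda_{ik}e_{ik}(x)\leq 0$. By compactness, we may suppose that all these weights are positive. We let $\Lambda_i=\sum_{k\neq i}\lambda_{ik}$, and consider the Markov chain with $P(i,k)=\lambda_{ik}/\Lambda_i$ and $P(i,i)=0$.

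Pick $r\in S_h$. We let $\phi_r(i)$ denote the probability that the chain, started at $i$, reaches $h$ without visiting any driver outside $V(r)$. Thus, $\phi_r(h)=1$, $\phi_r(i)=0$ for $i\notin V(r)$, and $\phi_r(i)=\sum_k P(i,k)\phi_r(k)$ for the other drivers. We define
\[
x_{ir}=\phi_r(i)\big/\textstyle\sum_k\phi_r(k).
\]
This is a fractional assignment, and (a) holds because $\phi_r\leq 1$. We make two observations.

First, $x_{ir}\geq\sum_k P(i,k)x_{kr}$ holds for each $i\in V(r)$. For $i\neq h$ this is an equality, and for $i=h$ it follows from $\phi_r\leq 1$. The other drivers have $p_i(r)=0$. Hence,
\[
\textstyle\sum_{i\neq k}\lambda_{ik}e_{ik}(x)=\sum_r\sum_i\Lambda_i\,p_i(r)\big(\sum_k P(i,k)x_{kr}-x_{ir}\big)\leq 0.
\]

Second, $x_{ir}\leq\sum_k P(i,k)x_{kr}$ holds for each $i\neq h$, since the left side is $0$ outside $V(r)$. Fix a driver $k$. For each $h$, we let $y^h$ be the vector of shares of a request in $S_h$ that maximises the share of $k$, and $y^h=0$ if $S_h=\emptyset$. Lemma~\ref{lem:harm} applies to these vectors and gives (b). \QEDB
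\end{proof}

The chain depends on the weights only, so one chain serves all requests, whatever their feasibilities and profits are.

\subsection{Few stretches per driver}

A small share of a stretch takes as long to collect as a large one. We therefore concentrate the shares of each driver on few stretches. We let
\[
J=\lceil\log_2 n\rceil,\qquad \kappa=1+J\cdot(2H_n+1),\qquad L=n^3.
\]

\begin{mytheorem}\label{thm:stretch}
Take any $L$ slots of a plan. In polynomial time, we can compute an envy-free fractional assignment of their requests, in which each driver has positive shares in at most $\kappa\cdot L$ stretches.
\end{mytheorem}

\begin{proof}
We apply Theorem~\ref{thm:frac} to the $n$ stretches of each slot. The union $x$ of the results is envy-free by additivity. For driver $k$ and stretch $S$, we let $q_{kS}=\min\lbrace 1,2\max_{r\in S}x_{kr}\rbrace$. By (b), $\sum_S q_{kS}\leq 2H_nL$.

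{\em Handing out $x$ in steps.} The steps are the pairs $(j,k)\in\lbrace 1,\ldots,J\rbrace\times\lbrace 1,\ldots,n\rbrace$, in lexicographic order. Pick a request $r$ in a stretch $S$ with owner $h$, and let $\rho_j=\max\lbrace 2^{-j},x_{hr}\rbrace$. Then $\rho_0=1$ and, by (a), $\rho_J=x_{hr}$. In step $(j,k)$, we hand to driver $k$ the amount
\[
m_{jk}=x_{kr}\cdot\frac{\rho_{j-1}-\rho_j}{1-x_{hr}},
\]
except that $m_{jk}=0$ if $k=h$ or $x_{hr}=1$. In total, each $k\neq h$ receives $x_{kr}$, and $x_{hr}$ is left for the owner. We let $g_{jk}$ denote the amount of $r$ left just before step $(j,k)$. We note that $g_{jk}\geq\rho_j+m_{jk}$.

We claim that $m_{jk}\leq q_{kS}\cdot g_{jk}$. As $m_{jk}\leq g_{jk}$, it suffices to show $m_{jk}\leq 2x_{kr}g_{jk}$. If $x_{hr}\leq\frac12$, this follows from $\rho_{j-1}-\rho_j\leq\rho_j$. If $x_{hr}>\frac12$, it follows from $m_{jk}\leq x_{kr}$ and $g_{jk}\geq x_{hr}$. Hence, $\theta_{jkr}=m_{jk}/(q_{kS}\,g_{jk})$ lies in $[0,1]$, where we put $\theta_{jkr}=0$ if $m_{jk}=0$.

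{\em Switching steps on and off.} We introduce a variable $\xi_{jkS}\in[0,1]$ for each step and each stretch. In step $(j,k)$, driver $k$ now takes the fraction $\xi_{jkS}\cdot\theta_{jkr}$ of what is left of each $r\in S$. The owner receives what is left at the end. This defines a fractional assignment $x(\xi)$ for each $\xi$. Initially, we set $\xi_{jkS}=q_{kS}$, which gives $x(\xi)=x$. If the variables of all other steps are fixed, then $x(\xi)$ is an affine function of the variables of step $(j,k)$.

We process the steps one at a time, and we {\em freeze} some stretches along the way. For step $(j,k)$, we vary only the $\xi_{jkS}\in[0,1]$ of unfrozen stretches. We require that none of the $n(n-1)$ envies increases, and that the sum of these variables does not increase. This defines a non-empty polytope, and we move to one of its vertices. Besides the bounds $0$ and $1$, there are at most $n^2$ constraints. Hence, at most $n^2$ of the variables are fractional at the vertex. We freeze their stretches.

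The final $x(\xi)$ is envy-free. If driver $k$ has a positive share in stretch $S$, then there are three cases.

{\em Case 1}: Driver $k$ owns $S$. There are $L$ such stretches.

{\em Case 2}: $S$ is frozen. There are at most $nJ\cdot n^2=JL$ such stretches.

{\em Case 3}: $S$ is never frozen, and $\xi_{jkS}=1$ for some $j$. For each $j$, there are at most $\sum_S q_{kS}\leq 2H_nL$ such stretches.

This gives at most $\kappa L$ stretches. All variables of an unfrozen stretch equal $0$, $1$, or their initial values. Therefore, each of the $nJ$ linear programs has data of polynomial size, and the running time is polynomial. \QEDB
\end{proof}

The same kind of argument makes almost all shares integral. We call a request {\em split} if at least two drivers have positive shares in it.

\begin{mylemma}\label{lem:vertex}
Given a fractional assignment, we can compute in polynomial time another one with at most $n^2$ split requests, in which no envy is greater and each zero share is still zero.
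\end{mylemma}

\begin{proof}
Let there be $m$ requests. The fractional assignments with the last two properties form a non-empty polytope. Apart from non-negativity, it is defined by $m$ equations and $n(n-1)$ inequalities. Hence, a vertex has at most $m+n(n-1)$ positive shares. Each request accounts for at least one of them. \QEDB
\end{proof}

\subsection{Absorbers}

Rounding the split requests can create envy worth about $n^2$ requests, whereas FEF1 allows one. Algorithm~2 of \cite{aleksandrov2022} is of no help in repairing this, because it exchanges whole bundles and returns their infeasible requests to the pool. Instead, we reserve the means of repair in advance.

\begin{mydefinition}
An assignment is {\em $N$-close} to a fractional assignment $x$ if, for all but at most $N$ requests, $x$ gives the whole request to the same driver. A set $Z\subseteq R$ is an {\em $N$-absorber} if each feasible complete assignment of $R\setminus Z$ that is $N$-close to an envy-free fractional assignment of $R\setminus Z$ extends to a feasible complete FEF1 assignment of $R$.
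\end{mydefinition}

\begin{mytheorem}\label{thm:absorb}
For additive integer profits in $[0,W]$, arbitrary feasibilities, and each $N\geq n^2$, there is an $N$-absorber of size $O(n^8N\log^2W)$. Both the absorber and, given the fractional assignment, the extension can be computed in time polynomial in $N$ and the input size.
\end{mytheorem}

The obstacle is envy in a cycle, which cannot be removed by giving extra requests to the envious drivers. We will give each two drivers a margin against each other that is proportional to how much their profits differ. With these margins, the remaining envy is governed by one number per driver, as if all profits were identical. The construction uses the parameters
\[
E=2N,\quad B=11nE,\quad M=8nB,\quad \Gamma=\lfloor 2\log_2W\rfloor+1,\quad Q=n^4M\Gamma+10nE.
\]
It removes requests from a {\em pool}, which is initially $R$, in three stages.

\step{Stage 1 (Round Robin)}{In a {\em round}, drivers $1,\ldots,n$ in turn take from the pool a most profitable request, or pass if no request in it has positive profit for them. We let $a_i$ denote the greatest profit of driver $i$ for a request in the pool, or $0$ if it is empty. Driver $i$ is {\em ready} if $a_i=0$ or at least $Q$ requests in the pool have profit above $a_i/2$ for $i$. Run one round. Then, while some driver is not ready, run $Q$ more rounds. We let $G_i$ denote the requests taken by $i$. From now on, $a_i$ has its value at the end of this stage, and driver $i$ is {\em active} if $a_i>0$.}

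\step{Stage 2 (Contrasts)}{The {\em contrast} of requests $r,s$ for drivers $i,k$ is $|p_i(r)p_k(s)-p_i(s)p_k(r)|$. At the start of an {\em attempt}, we let $\Delta_{ik}$ denote the greatest such contrast in the pool. For each $\lbrace i,k\rbrace$ with $\Delta_{ik}>0$ in turn, greedily mark $M$ disjoint pairs of unmarked requests with contrast above $\Delta_{ik}/2$. If this gets stuck, then move all marked requests from the pool to a set $Y$, and start a new attempt. We let $P$ denote the pool at the start of the successful attempt, and $C\subseteq P$ the requests marked in it.}

\step{Stage 3 (Purses)}{For each active driver $i$, choose a {\em purse} of $10E$ requests in $P\setminus C$, each with profit above $a_i/2$ for $i$. The purses are disjoint. We let $Z$ consist of $G_1,\ldots,G_n$, $Y$, $C$, and the purses.}

\begin{proof}[of Theorem~\ref{thm:absorb}]
{\em Size.} If driver $i$ is not ready, then the next $Q$ rounds remove all requests with profit above $a_i/2$. As profits are integers, this happens at most $\Gamma$ times per driver. Hence, Stage 1 removes at most $n+n^2\Gamma Q$ requests. If an attempt gets stuck at $\lbrace i,k\rbrace$, then $\Delta_{ik}$ at least halves. As contrasts are integers in $[0,W^2]$, this happens at most $\Gamma$ times per pair of drivers. An attempt marks at most $n^2M$ requests, so $|Y\cup C|\leq n^4M\Gamma$. Each active driver $i$ therefore has at least $10nE$ requests in $P\setminus C$ with profit above $a_i/2$, and the purses exist. We derive $|Z|\leq n+n^2\Gamma Q+Q=O(n^8N\log^2W)$.

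{\em The requests of Stage 1.} We assign $G_i$ to driver $i$. In each round, driver $i$ gains at least their profit for the request that driver $k$ takes in the next round. In the last round, $i$ gains at least $a_i$. Hence,
\[
p_i(G_i)\geq p_i(G_k\setminus\lbrace\mbox{first request of }k\rbrace)+a_i,
\]
where nothing is removed if $G_k=\emptyset$. For FEF1, it thus suffices to assign all other requests so that, on them, each driver $i$ has envy at most $a_i$. Inactive drivers have no profit for any of these requests, so we only consider the envy of active drivers. From now on, we ignore $G_1,\ldots,G_n$.

For active $i$, we let $w_i=p_i/\max_{r\in P}p_i(r)$. The denominator lies in $(a_i/2,a_i]$. Hence, $w_i$ is at most $1$ on $P$, below $2$ on $Y$, and above $\frac12$ on the purse of $i$. We measure the envy of $i$ by $w_i$, and we will make it at most $1$.

{\em Distances.} Pick active $i\neq k$. We let $\delta_{ik}=\max_{r\in P}|w_i(r)-w_k(r)|$, and we let $\Delta$ denote the greatest contrast in $P$ with respect to $w_i$ and $w_k$. We claim that $\delta_{ik}\leq 2\Delta$. Pick $r_i,r_k\in P$ with $w_i(r_i)=w_k(r_k)=1$, and let $\gamma=w_k(r_i)$. The contrast of $r_i,r_k$ is $1-w_i(r_k)\gamma\geq 1-\gamma$. For each $r\in P$, the contrast of $r_i,r$ is $|w_k(r)-\gamma w_i(r)|$. Therefore, $|w_k(r)-w_i(r)|\leq\Delta+(1-\gamma)\leq 2\Delta$.

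{\em The requests in $C$.} We first assign them fractionally. Let $r,s$ be marked for $\lbrace i,k\rbrace$. Both drivers are active. Rescaling profits rescales all contrasts equally, so we can name $r$ and $s$ such that $\eta=w_i(r)w_k(s)-w_i(s)w_k(r)>\Delta/2$. We offer every driver the same two options:
\[
\mbox{a share }\frac{w_i(s)+w_k(s)}{2n}\mbox{ of }r,\qquad\mbox{or}\qquad\mbox{a share }\frac{w_i(r)+w_k(r)}{2n}\mbox{ of }s.
\]
Each driver takes a more profitable option, or nothing if both have profit $0$. This is feasible, and the supply suffices because both shares are at most $1/n$. What is left of $r$ and $s$ is divided equally among their feasible drivers. Neither operation creates envy. Moreover, driver $i$ prefers the first option by $\eta/(2n)$, and driver $k$ prefers the second by $\eta/(2n)$. Summing over all marked pairs, we obtain an envy-free fractional assignment of $C$, in which each active $i$ has envy at most
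\begin{equation}\label{eq:margin}
-M\cdot\frac{\Delta}{4n}\leq-\frac{M}{8n}\cdot\delta_{ik}=-B\cdot\delta_{ik}
\end{equation}
for each other active $k$. If no pair is marked for $\lbrace i,k\rbrace$, then $\delta_{ik}=0$ and the bound holds as well. We apply Lemma~\ref{lem:vertex}, and give each split request to a driver with a positive share in it.

Now take the given assignment of $R\setminus Z$ and its envy-free fractional assignment. Together with those of $C$, we have an integral and a fractional assignment of $(R\setminus Z)\cup C\subseteq P$. The latter is envy-free and satisfies (\ref{eq:margin}). They differ on at most $N+n^2\leq E$ requests. We let $d_k$ denote the integral bundle of driver $k$ minus the fractional one, viewed as a vector indexed by requests. Thus, $\|d_k\|_1\leq E$.

{\em The requests in $Y$.} We repeatedly take a maximum-weight matching between the active drivers and the unassigned requests in $Y$, with weights $w_i(r)$ and no edges of weight $0$. Each request in $Y$ belongs to a pair with positive contrast, so some active driver has positive profit for it. Hence, all of $Y$ is feasibly assigned. We let $Y_i$ denote the bundle of $i$, and give each arc $(i,k)$ between active drivers the length $w_i(Y_k)-w_i(Y_i)$.

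No cycle has positive length, because rotating the requests of one matching along it cannot increase the weight. Also, what $i$ gains in one matching is at least their profit for any request left unmatched by it. Hence, an arc $(i,k)$ is no longer than the profit of $i$ for what $k$ receives in the first matching, which is below $2$. We let $\pi_k\in[0,2n]$ denote the length of a longest path ending at $k$. Then
\begin{equation}\label{eq:path}
w_i(Y_k)-w_i(Y_i)\leq\pi_k-\pi_i.
\end{equation}

{\em The purses.} We assign their requests one by one to active drivers. At any moment, we let $c_k$ denote $d_k$ plus the purse requests received by $k$ so far, and
\[
u_k=\pi_k+w_k(c_k).
\]
The vector $c_k$ is supported on $P$, and $\|c_k\|_1\leq E+10nE\leq B$. Hence, $w_i(c_k)\leq w_k(c_k)+B\delta_{ik}$. By (\ref{eq:margin}) and (\ref{eq:path}), the current envy of active $i$ for active $k$ is at most
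\begin{equation}\label{eq:pot}
-B\delta_{ik}+\pi_k-\pi_i+w_i(c_k)-w_i(c_i)\leq u_k-u_i.
\end{equation}

In the first phase, we repeatedly select an active driver with the least $u_k$, and give them a request from their own purse. The phase ends when the selected driver finds their purse empty. Initially, each $u_k$ lies in $[-E,2E]$, because $2n\leq E$. At the end of the phase, the selected driver has gained more than $5E$, so every $u_k$ exceeds $4E$. Hence, each active driver gains more than $2E$ in this phase. In the second phase, we give each remaining purse request to a driver with the least $u_k$ among the active drivers with positive profit for it. There is always such a driver, so the final assignment is feasible complete.

Pick an active driver $i$ and another driver $k$. We consider two cases.

{\em Case 1}: Driver $k$ is inactive. Then $k$ receives nothing from $Y$ or the purses. The rounding creates envy at most $w_i(d_k)-w_i(d_i)\leq 2E$, and $i$ gains more than $2E$ from their purse. Driver $i$ does not envy $k$.

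{\em Case 2}: Driver $k$ is active. Consider the last purse request $r$ that $k$ receives at a moment when $u_k\leq u_i$. It exists because $k$ is selected in the first phase. By (\ref{eq:pot}), driver $i$ does not envy $k$ just before that moment. By the rules of both phases, each later request of $k$ has profit $0$ for $i$. Hence, the final envy is at most $w_i(r)\leq 1$.

The assignment is FEF1. All stages use polynomially many greedy choices, matchings, longest-path computations without positive cycles, and linear programs. \QEDB
\end{proof}

\subsection{FEF1 plans}

Algorithm~\ref{alg:main} combines the three parts. It calls the slots $\tau$ with a common value of $\lfloor\tau/L\rfloor$ a {\em period}.

\begin{algorithm}[t]
\caption{An FEF1 plan with short waiting times for additive profits.}\label{alg:main}
\textbf{Input}: profits, feasibilities, travel times, and a plan\\
\textbf{Output}: a feasible complete FEF1 plan
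\begin{algorithmic}[1]
\Procedure{Reserve-Share-Absorb}{}
\State $Z\gets$ an $n^2$-absorber \Comment{Theorem~\ref{thm:absorb}}
\State cut the given routes into stretches, and delete $Z$ from the stretches
\For{each period}
\State compute an envy-free fractional assignment of its stretches \Comment{Theorem~\ref{thm:stretch}}
\EndFor
\State $x\gets$ their union, reduced to at most $n^2$ split requests \Comment{Lemma~\ref{lem:vertex}}
\State give each $r\in R\setminus Z$ to a driver with a positive share of $r$ in $x$
\State extend this assignment to $Z$ \Comment{Theorem~\ref{thm:absorb}}
\State route each driver through their part of $Z$, then through their stretches slot by slot
\State \Return the resulting plan
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{mytheorem}\label{thm:main}
In each setting with metric travel times, arbitrary feasibilities, and additive integer profits in $[0,W]$, Algorithm~\ref{alg:main} turns any plan in polynomial time into an FEF1 plan such that each request $r$ satisfies
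\[
t'(r)\leq 2\kappa\cdot t(r)+O(n^{10}\log^2W)\cdot D,\qquad\mbox{where }\kappa=1+\lceil\log_2n\rceil(2H_n+1).
\]
\end{mytheorem}

\begin{proof}
The proof of Theorem~\ref{thm:stretch} only uses that each stretch is feasible for its owner, so it applies after $Z$ is deleted. By additivity and Lemma~\ref{lem:vertex}, $x$ is an envy-free fractional assignment of $R\setminus Z$. The rounded assignment is feasible and $n^2$-close to $x$. By Theorem~\ref{thm:absorb}, its extension is feasible, complete, and FEF1.

Each driver finishes their part of $Z$ by time $|Z|\cdot D$. Rounding gives a driver requests only from stretches in which they had positive shares. By Theorem~\ref{thm:stretch}, there are at most $\kappa L$ of these per period, and each takes time at most $2D$. A request $r\notin Z$ lies in one of the first $t(r)/(LD)+1$ periods. Hence,
\[
t'(r)\leq|Z|\cdot D+\Big(\frac{t(r)}{LD}+1\Big)\cdot 2\kappa LD=2\kappa\cdot t(r)+(|Z|+2\kappa n^3)\cdot D.
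\]
We have $|Z|=O(n^{10}\log^2W)$. All waiting times are at most $|R|\cdot D$, so there are at most $|R|+1$ periods, and the running time is polynomial. \QEDB
\end{proof}

If all feasible drivers earn the same fare for each request, then FEF1 and FEQ1 coincide, and Theorem~\ref{thm:main} guarantees both.

We finally confirm that the multiplicative loss is due to the feasibilities alone. We use Alon's theorem \cite{alon1987}: for any $q$ finite non-atomic measures on an interval, at most $(n-1)q$ cuts suffice to divide it into pieces that can be grouped into $n$ classes, each holding exactly $1/n$ of every measure. The result is therefore about existence, and we claim no running time for it.

\begin{mytheorem}\label{thm:unit}
In each setting with metric travel times, unit feasibilities, and additive integer profits in $[0,W]$, and for each plan, there is an FEF1 plan such that $t'(r)\leq t(r)+O(n^{11}\log^2W)\cdot D$ holds for each request $r$.
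\end{mytheorem}

\begin{proof}
We let $Z$ be an $n^3$-absorber. We list $R$ by non-decreasing $t(r)$, and lay out the requests of $R\setminus Z$ in this order as consecutive unit intervals. For drivers $i$ and $h$, we define a measure with density $p_i(r)$ on the interval of $r$ if $r$ is on the route of $h$, and density $0$ otherwise. Alon's theorem gives classes $C_0,\ldots,C_{n-1}$ for these $n^2$ measures, with fewer than $n^3$ cuts.

For each $h$, driver $k$ receives the part of route $h$ that lies in $C_{(k-h)\bmod n}$. Each driver then values each bundle at $1/n$ of their profit for $R\setminus Z$, so this fractional assignment is envy-free. We round it by treating each request as if it lay entirely in the piece where its interval begins. The result is $n^3$-close to it, and Theorem~\ref{thm:absorb} extends it to an FEF1 assignment.

The rounding divides $R\setminus Z$ into at most $n^3$ consecutive blocks. Within a block, each driver has requests from one given route only. We let each driver service their bundle in the order of the list. A move from $s$ to $r$ within one block takes at most $t(r)-t(s)$, by the triangle inequality. Any other move enters a new block, or starts or ends in $Z$. A driver makes at most $n^3+2|Z|$ such moves, and each takes at most $D$. Hence, $t'(r)\leq t(r)+(n^3+2|Z|)\cdot D$. \QEDB
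\end{proof}

The same bound holds if vehicles wait so that no request $r$ is serviced before $t(r)$. Thus, with unit feasibilities, time windows respected by the given plan are exceeded by at most this delay, however long the horizon is.

\section{Future directions}\label{sec:fut}

The first open question is whether the asymptotic price for additive profits is $\Theta(\log n)$. Theorem~\ref{thm:frac} loses only $H_n$, and the second logarithm comes from the $J$ passes in Theorem~\ref{thm:stretch}. The second question is whether a polylogarithmic factor is possible with a small additive term, which would cover short routes. A step towards it would be an absorber whose size does not depend on $W$. Submodular profits, which lie between Theorems~\ref{thm:linear} and~\ref{thm:main}, are open as well, and so is the price when all drivers earn identical fares.

\end{document}
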